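\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Mend}{\textsc{MEND}}
\newcommand{\Snare}{\textsc{SNARE}}
\newcommand{\Trap}{\textsc{TRAP}}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Cfin}{C_{\textsf{fin}}}

\title{\textbf{\Mend{}: Resolving a Fork with One Revocation\\ up to 76\% in the $\boldsymbol{5f{+}1}$ Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $n=5f{+}1$ players, a coalition above $60\%$ can fork a decision, at the price of exposing $3f{+}1$ of its members. \Snare{} excludes these members and runs consensus among the rest, which works up to ${\approx}73\%$. To resolve a fork, some correct players must revoke a decision. We ask how many times a player may have to do so. We consider deterministic protocols for a single decision on externally valid values, under partial synchrony with signatures and a common clock. Of the $C$ coalition members, $t$ are Byzantine, and the others may equivocate but keep participating until they are exposed.

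Our main result is that one revocation per player suffices if and only if $n-C>6t/5$, where necessity assumes $n-C\geq 6$. For $n=5f{+}1$ and $t=f$ this is a coalition of ${\approx}76\%$, at which nearly two fifths of the remaining players can be faulty. For $n=3f{+}1$ it is ${\approx}3n/5$, against $5n/9$ for consensus among the remaining players. If the whole coalition is Byzantine, the condition reads $t<5n/11$.

We also show that two revocations suffice whenever $n-C>t$. This settles the optimal number up to $80\%$ in the $5f{+}1$ model, and for every correct majority of at least six players in the Byzantine model. For all larger coalitions, $16(t/(n{-}C))^2$ revocations suffice. We prove a lower bound linear in $t/(n{-}C)$ when $n-C$ is large, and leave this last gap open.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \Snare{} protocol of Ranchal-Pedrosa and Marsh~\cite{SNARE} finalizes a value with a one-shot vote of $4f{+}1$ out of $n=5f{+}1$ players. A coalition of at most $3f$ cannot fork this vote. A larger one can, but two conflicting quorums convict $3f{+}1$ players. \Snare{} then runs a \emph{winner consensus} among the $2f$ residual players. More than two thirds of them must be correct, which limits the coalition to about $11n/15$. The same calculation gives the bound $5n/9$ in the $3f{+}1$ model~\cite{ZLB,SNARE}.

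\Snare{} points out that the surviving branch could instead be picked by a fixed rule, such as taking the smallest value. With two branches this ends the matter. With more, a player may switch to the smaller of two branches, learn of a third, and switch again. Iterated exclusion and eventual consensus, the remedies suggested in~\cite{SNARE}, also allow repeated changes. Every change undoes something a player may have acted on. We therefore ask: \emph{how many times must a correct player revoke its decision?}

Let the coalition have $C$ members, of which $t$ are Byzantine, and let $H=n-C$. Ordinary consensus makes no revocation and needs $H>2t$~\cite{DLS88,Basilic}. A fork leaves at most $2t$ residual players, so consensus among them needs $H>4t/3$. One might expect this to be the threshold for one revocation. The true threshold is $H>6t/5$.

The reason is that the coalition needs a third branch to spoil the resolution. If only two values are ever certified, everyone who sees a conflict sees the same pair and takes the smaller value. If a third value is certified anywhere, even out of sight, then $H-t$ correct players signed it. They are missing from both of the other quorums, so those quorums overlap more, and only $3t-H$ residual players remain. For $H>6t/5$ this makes the residual consensus safe. No player needs to know which case holds.

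This argument treats votes as one-shot, and one-shot votes can deadlock when correct players sign different values. Our protocol \Mend{} (\emph{Minimal Errata by Nested Detection}) has players vote on intervals of the real line. A correct player never signs a point for two values, and the failed views together waste only a bounded length. Any few certificates then share a point, and at that point they behave like a one-shot vote.

\subsection{Contributions}

All results are in the model of Section~\ref{sec:model}. They use no deposits and no utility functions. (1)~We give a certification procedure that terminates and retains the counting properties of a one-shot vote (Lemmas~\ref{lem:point} and~\ref{lem:converge}). (2)~We show that one revocation suffices when $H>6t/5$ (Theorem~\ref{thm:one}). (3)~We prove that no deterministic protocol does better, for $H\geq 6$ (Theorem~\ref{thm:one-lb}). (4)~We show that two revocations suffice when $H>t$, although the number of branches is unbounded over this range (Theorem~\ref{thm:two}). (5)~For $H\leq t$ we give an upper bound of $16(t/H)^2$, and a lower bound of about $2t/H$ when $H$ is large compared with $4^{t/H}$ (Theorems~\ref{thm:many} and~\ref{thm:many-lb}).

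\section{Related Work}\label{sec:related}

\paragraph{Byzantine and deceitful faults.}
Dwork, Lynch and Stockmeyer~\cite{DLS88} proved the bound $n>3t$ for partial synchrony. Flexible BFT~\cite{MNR19} and Basilic~\cite{Basilic} add faulty players who attack agreement but do not simply fall silent. In our notation, Basilic solves consensus exactly when $H>2t$, and eventual consensus when $H>t$. From it we take the idea of lowering the quorum as players are convicted. Our lower bounds use the splitting technique of~\cite{DLS88}, in which a faulty player runs several copies of the protocol.

\paragraph{Accountability and recovery.}
Polygraph~\cite{CGG21} and ABC~\cite{ABC} extract proofs of fraud from a disagreement. ZLB~\cite{ZLB} bounds the number of branches of a fork and recovers by excluding the culprits. \Trap{}~\cite{TRAP} and \Snare{}~\cite{SNARE} reward coalition members who reveal such proofs. Lewis-Pye and Roughgarden~\cite{LR25} come closest to our question. They count consistency violations of a replicated log, and their protocol assumes a known delay bound during an attack. They obtain the tight thresholds $5/9$ for one violation and $2/3$ for two. Orcaella~\cite{Orcaella} includes a restart under partial synchrony, which is a consensus among the replicas that remain after eviction. We compare with these results in Section~\ref{sec:impact}.

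\paragraph{Revocable decisions and set agreement.}
Stabilizing consensus~\cite{AFJ06} and eventual consensus~\cite{DGKPS15} allow disagreement for a finite time, and their specifications put no bound on it. Counting changes of mind is classical in inductive inference~\cite{CS83}. Our interval votes are inspired by the crash-tolerant set agreement algorithm of Bouzid and Travers~\cite{BT10}, where a value advances through positions that become finer in each round.

\section{Model}\label{sec:model}

There are $n$ players with ideal signatures and a common clock. A message sent at time $x$ arrives by $\max(x,\mathrm{GST})+\Delta$, where $\Delta$ is known and GST is not. Values come from an infinite, totally ordered set. They are \emph{issued} by the environment and can be verified but not forged, like transactions signed by clients. At time $0$ each player receives one issued value as its input, and the coalition may receive others.

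Fix integers $1\leq t\leq C<n$, known to the protocol, and let $H=n-C$. The coalition has at most $C$ members, so at least $H$ players are \emph{correct}. The coalition reads a message addressed to one of its members as soon as it is sent. At most $t$ members are \emph{Byzantine} and behave arbitrarily. The others are \emph{deceitful}: each runs the protocol faithfully and, in addition, sends any messages it likes. The case $C=t$ is the usual Byzantine model.

As in~\cite{SNARE}, our protocol also lets a deceitful player stop once a correct player holds a proof of fraud against it. Our lower bounds do not use this freedom.

\subsection{Revocable agreement}

Each player has a decision register, initially empty. A \emph{revocation} replaces a value in the register by a different value.

\begin{definition}[Revocable agreement]\label{def:rev}
A protocol solves $r$-revocable agreement if every execution satisfies:
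\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Validity: correct players decide only issued values.
\item Convergence: from some time on, all correct players hold the same value.
\item Boundedness: no correct player revokes more than $r$ times.
\end{enumerate}
We write $r^\star$ for the least $r$ achieved by a deterministic protocol with parameters $(n,t,C)$.
\end{definition}

For $r=0$ this is consensus with external validity.

\section{The \Mend{} Protocol}\label{sec:protocol}

\Mend{} is organized in levels. Level $0$ certifies inputs, and level $\ell+1$ certifies the resolution of a conflict at level $\ell$. A player decides at most once per level. The protocol has one parameter,
\[
m=\begin{cases}3&\text{if } H>t,\\ \lceil 4t/H\rceil&\text{if } H\leq t.\end{cases}
\]

\subsection{Votes, tickets and certificates}

A \emph{vote} is a signed triple $\langle \ell,v,I\rangle$ consisting of a level, a value and an interval. A \emph{proof of fraud} (PoF) against a player is a pair of its votes with the same level, different values and intersecting intervals. For a collection $M$ of messages, $\pool(M)$ is the set of players against whom $M$ contains no PoF. Adding messages can only shrink the pool.

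Time is divided into views $e=1,2,\dots$. Let
\[
\theta_e=1-\frac1e,\qquad \delta_e=\theta_{e+1}-\theta_e=\frac{1}{e(e+1)},
\]
and for $\rho\geq 0$ let
\begin{equation}\label{eq:slot}
I(e,\rho)=[\rho+\theta_e,\ \rho+\theta_{e+1}).
\end{equation}
The offset $\theta_e$ leaves room for one wasted interval from each earlier view. The following objects are defined together, by induction on the level.

\begin{definition}[Ticket]
A ticket of level $0$ is an issued value. A ticket of level $\ell+1$ is a pair of level-$\ell$ certificates with different values, and its value is the smaller of the two.
\end{definition}

\begin{definition}[Chain and certificate]\label{def:chain}
A chain is a ticket $\tau$ followed by zero or more steps. It has the level $\ell$ and the value $v$ of $\tau$. A bare ticket has length $0$. A chain of length $\rho<m$, whose steps have views at most $e$, can be extended by a step of view $e$. The step consists of a set $E$ of PoFs and of votes $\langle\ell,v,I(e,\rho)\rangle$ from a set $S\subseteq\pool(\tau\cup E)$, called its quorum, with
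\begin{equation}\label{eq:quorum}
|\pool(\tau\cup E)\setminus S|\leq t\quad\text{and}\quad |S|\geq H.
\end{equation}
The new length is $\rho+\delta_e$. A certificate is a chain of length at least $m$.
\end{definition}

Before anyone is convicted, \eqref{eq:quorum} is the usual threshold $n-t$.

\subsection{Protocol specification}

View $e$ lasts $(2me(e{+}1)+2)\Delta$ time units, and the players lead the views in rotation. A player \emph{holds} everything it has built or received, including objects nested in other objects. It holds a PoF or a ticket of positive level once it holds both halves.

\paragraph{Certification (Algorithm~\ref{alg:cert}).}
The leader collects chains and extends the longest one of its level. A player locks each chain that it votes to extend, and never again votes to extend a shorter chain of that level. An empty lock has length $0$.

\begin{algorithm}[t]
\caption{Certification in view $e$}
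\label{alg:cert}
\small
\begin{algorithmic}[1]
\Statex \textbf{at} the start of the view\textbf{:}
\State send all locks to the leader
\Statex \textbf{leader}, from time $\Delta$ into the view until its end\textbf{:}
\State $\ell\gets$ level of $\mathit{ticket}$
\State $\chi\gets$ longest level-$\ell$ chain held with all views $\leq e$
\While{$\len(\chi)<m$}
  \State \textbf{broadcast} $\langle\textsc{Extend},e,\chi\rangle$
  \State wait until the votes and PoFs held form a step
  \State append that step to $\chi$
\EndWhile
\Statex \textbf{upon} $\langle\textsc{Extend},e,\chi\rangle$ from the leader during view $e$\textbf{:}
\State check that $\chi$ is a chain with all views $\leq e$
\State $(\ell,v,\rho)\gets$ level, value and length of $\chi$
\If{$\len(\mathit{lock}[\ell])\leq\rho<m$ \textbf{and} all own level-$\ell$ votes in view $e$ were for $v$}
  \State $\mathit{lock}[\ell]\gets\chi$
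  \State send the vote $\langle\ell,v,I(e,\rho)\rangle$ to the leader
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{Wrapper (Algorithm~\ref{alg:wrap}).}
A player decides whenever it obtains a certificate of a new highest level, and relays the evidence that others need in order to follow.

\begin{algorithm}[t]
\caption{\Mend{} wrapper}
\label{alg:wrap}
\small
\begin{algorithmic}[1]
\State $\mathit{ticket}\gets$ own input; $\mathit{top}\gets-1$
\State run Algorithm~\ref{alg:cert} in every view
\Statex \textbf{upon} holding a certificate of level $\ell>\mathit{top}$\textbf{:}
\State $\mathit{top}\gets\ell$; \textbf{decide} its value; \textbf{broadcast} it
\Statex \textbf{upon} holding a ticket $\tau$ of higher level than $\mathit{ticket}$\textbf{:}
\State $\mathit{ticket}\gets\tau$; \textbf{broadcast} $\tau$
\Statex \textbf{upon} holding a first PoF against a player\textbf{:}
\State \textbf{broadcast} the PoF
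\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

A ticket or certificate \emph{exists} in an execution if it can be assembled from the issued values and the signed votes, whether or not a correct player ever sees it. We first reduce the correctness of \Mend{} to a bound on the levels of existing tickets. We then set up the tool for the lower bounds.

\subsection{Certificates share a point}

\begin{lemma}[Soundness]\label{lem:sound}
There is no PoF against a correct player. Hence every pool contains all correct players.
\end{lemma}
\begin{proof}
Take two votes of a correct player with the same level and different values. They were cast in different views $e<e'$, for chains of lengths $\rho$ and $\rho'$. The lock gives $\rho\leq\rho'$. Then $\rho+\theta_{e+1}\leq\rho'+\theta_{e'}$, so $I(e,\rho)$ and $I(e',\rho')$ are disjoint.
\end{proof}

\begin{lemma}[Common point]\label{lem:point}
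Take $s\leq m$ certificates of one level with distinct values. One can choose a quorum $S_i$ from the $i$-th certificate, for each $i$, so that for $i\neq j$ certificates $i$ and $j$ together contain a PoF against every member of $S_i\cap S_j$.
\end{lemma}
\begin{proof}
In a chain, a step with interval $I(e,\rho)$ is followed by a step of some view $e'\geq e$. The later interval starts at $\rho+\delta_e+\theta_{e'}\geq\rho+\theta_{e+1}$. So the intervals of a certificate are disjoint, and their total measure is at least $m$. They lie in $[0,m+1)$, because $\rho<m$ and $\theta_{e+1}<1$. Each certificate thus misses a subset of $[0,m+1)$ of measure at most $1$. Since $s<m+1$, some point is covered by all $s$ certificates. Choose the steps that cover it.
\end{proof}

We call such quorums \emph{aligned}. By Lemma~\ref{lem:sound}, no correct player belongs to two of them. We will use two immediate consequences of~\eqref{eq:quorum}.
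\begin{enumerate}[label=(Q\arabic*),leftmargin=2.8em]
\item If a quorum $S$ occurs inside a ticket $\tau$, then $|\pool(\tau)\setminus S|\leq t$. Also, every quorum omits at most $t$ correct players.
\item If $S$ is the quorum of a step in a chain that starts with $\tau$, then $S$ omits at most $|\pool(\tau)|-H$ correct players.
\end{enumerate}
For (Q1), $\tau$ contains the ticket and the PoFs relative to which $S$ was formed. For (Q2), $\pool(\tau)$ contains both $S$ and all correct players.

\begin{lemma}[Small pools are safe]\label{lem:safe}
If two certificates of one level start with tickets whose pools have fewer than $3H/2$ members each, then they have the same value.
\end{lemma}
\begin{proof}
Otherwise take aligned quorums. By (Q2) each omits fewer than $H/2$ correct players, so some correct player is in both.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Any $s\geq1$ certificates of level $j+1$ with distinct values contain level-$j$ certificates with at least $s+1$ distinct values. Hence a ticket of level $\ell$ contains level-$j$ certificates with at least $\ell-j+1$ distinct values, for every $j<\ell$.
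\end{lemma}
\begin{proof}
Each of the $s$ values is the value of a level-$j$ certificate in the corresponding ticket. The ticket for the largest of them also contains a strictly larger value. The second claim follows by induction, starting from the two certificates of level $\ell-1$.
\end{proof}

\subsection{Convergence}

\begin{lemma}[Reduction]\label{lem:converge}
In an execution in which no ticket of level $r+1$ exists, \Mend{} satisfies the three conditions of $r$-revocable agreement.
\end{lemma}
\begin{proof}
By induction on the level, every ticket has an issued value, which gives validity. A ticket or certificate contains tickets of all lower levels, and a certificate contains one of its own level. So all levels are at most $r$, and a player decides at most $r+1$ times.

Let $\ell$ be the highest level of a ticket that a correct player ever holds. Tickets are relayed, so eventually every correct player's ticket has level $\ell$. PoFs are relayed too, so eventually every correct player holds a PoF against every deceitful player that ever stops. Take a view $e$ with a correct leader that starts after these times and after GST. Call a player \emph{live} if it is correct, or deceitful and never stops.

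The leader receives the locks of all live players before choosing $\chi$, so $\chi$ is at least as long as their level-$\ell$ locks. During the view these locks change only at the leader's requests, which have one value and increasing lengths. Hence no live player refuses the leader's current request. Within $2\Delta$ of a request, the leader has either completed the step or received the votes of all live players. In the second case let $E$ be the PoFs it holds, and let $S$ be the voters in the resulting pool. All other members of that pool are Byzantine, and $S$ contains all correct players, so~\eqref{eq:quorum} holds. At most $m/\delta_e=me(e+1)$ steps are needed. The leader therefore obtains a level-$\ell$ certificate within the view.

No correct player holds a certificate of level above $\ell$. So every correct player eventually decides on a level-$\ell$ certificate, broadcasts it, and never decides again. If two of these certificates had different values, the correct players would come to hold a ticket of level $\ell+1$, contrary to the choice of $\ell$.
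\end{proof}

\subsection{The no-fork regime}

\begin{theorem}[No revocation]\label{thm:zero}
In every execution with more than $2t$ correct players, \Mend{} reaches consensus without any revocation.
\end{theorem}
\begin{proof}
A ticket of level $1$ would contain two aligned quorums. Each omits at most $t$ correct players, so they would share one. Apply Lemma~\ref{lem:converge} with $r=0$.
\end{proof}

Only the actual number of correct players matters here. Configuring \Mend{} for a large $C$ therefore preserves the no-fork zone of~\cite{SNARE}.

\subsection{Rooms}\label{sec:rooms}

Fix any deterministic protocol for revocable agreement, and times $0=T_0<T_1<\cdots$ to be chosen below. A \emph{room} of height $\ell$ is a set of players, each running one copy of the protocol during $[T_\ell,T_{\ell+1})$.

A room of height $0$ has a value, which is the input of all its copies. A room of positive height has two \emph{parents} of the previous height. A member that belongs to a parent continues from the final state of its copy there, using the first parent if it belongs to both. Any other member uses a \emph{fresh} copy, which has received nothing since time $0$ and whose input is the value of some ancestor of height $0$. We count a room among its own ancestors.

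Inside a room, consider any message that one copy has sent, at any time in its history, to another member whose copy has not yet received it. It is delivered to that copy exactly $\Delta$ after the later of its sending and the start of the room, if the room is still running. Nothing else is delivered. The behavior of a room is thus determined by its ancestors.

A player is \emph{single} in a set of rooms if all its copies in them lie on one history. A member of a room $R$ is \emph{clean} if it is single in the set of ancestors of $R$. A room is \emph{viable} if it omits at most $t$ players and has at least $H$ clean members.

\begin{lemma}[Rooms]\label{lem:rooms}
For a finite family of viable rooms, closed under taking parents, the times $T_\ell$ can be chosen so that:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item At the end of each room $R$, all its clean members hold one value $y(R)$, which is the value of a height-$0$ ancestor of $R$.
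\item If at least $H$ players are single in a subfamily closed under taking parents, then there is an execution in which these players are correct and go through their rooms in the subfamily.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $T_0,\dots,T_\ell$ are fixed, and let $R$ have height $\ell$. Run the ancestors of $R$, let $R$ continue forever, and set $\mathrm{GST}=T_\ell$. Issue only the values of the height-$0$ ancestors. The clean members of $R$ are correct. The other members are deceitful: the history ending in $R$ is the faithful run, and the remaining copies supply additional messages. The omitted players are Byzantine. Copies outside the faithful runs send only those messages that the rooms deliver.

Every message between faithful runs arrives in time. By viability there are at most $t$ Byzantine and at most $C$ faulty players. So this is an execution, and the clean members converge to an issued value $y(R)$. Choose $T_{\ell+1}$ so that this has happened in all rooms of height $\ell$.

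(ii) For each player choose one maximal history in the subfamily as its faithful run. Outside the rooms of that history, the run receives nothing until GST. The single players are correct. The others, at most $C$ in number, are deceitful and simulate their remaining copies as in~(i). Set GST after the last room ends, and deliver all pending messages of the faithful runs.
\end{proof}

\section{One Revocation}\label{sec:one}

\subsection{The third branch}

\begin{lemma}[Third branch]\label{lem:third}
Let $H>t$. If level-$0$ certificates exist for three distinct values, then every ticket $\tau$ of level $1$ has $|\pool(\tau)|\leq 3t-H$.
\end{lemma}
\begin{proof}
Take the two certificates of $\tau$ and a certificate for a third value, with aligned quorums $S_1,S_2,S_3$. Let $P=\pool(\tau)$. No member of $P$ is in $S_1\cap S_2$, so
\[
P=(P\setminus S_1)\cup(P\setminus S_2).
\]
By (Q1) each of these two sets has at most $t$ members, and $S_3$ contains at least $H-t$ correct players. Those players are in $P$ and in neither $S_1$ nor $S_2$, so they belong to both sets. Hence $|P|\leq 2t-(H-t)$.
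\end{proof}

The third certificate need not be known to any holder of $\tau$.

\begin{theorem}[One revocation]\label{thm:one}
If $5H>6t$, then \Mend{} solves $1$-revocable agreement.
\end{theorem}
\begin{proof}
Suppose a ticket of level $2$ exists. By Lemma~\ref{lem:descent} there are level-$0$ certificates for three values. By Lemma~\ref{lem:third} every level-$1$ ticket has a pool of at most $3t-H<3H/2$ players. By Lemma~\ref{lem:safe} all level-$1$ certificates then have the same value, a contradiction. Apply Lemma~\ref{lem:converge}.
\end{proof}

For example, let $n=101$, $t=20$ and $C=76$, so that $H=25$. A fork can leave $40$ residual players of which $15$ are faulty, too many for a standard consensus. This can only happen when two values are certified, and then both lead to the same resolution. Once a third is certified, every pair leaves at most $35$ residual players, of which at most $10$ are faulty.

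\subsection{Impossibility above the threshold}

The proof takes a fork between values $\alpha$ and $\beta$. One group of residual players must resolve it to $\beta$, because a hidden third branch may have met the $\beta$ branch. By symmetry another group must resolve it to $\alpha$. A third group must agree with both.

\begin{theorem}[One-revocation impossibility]\label{thm:one-lb}
If $H\geq6$ and $5H\leq 6t$, then no deterministic protocol solves $1$-revocable agreement, even with only three possible values.
\end{theorem}
\begin{proof}
Suppose such a protocol exists. Let $d=\lfloor H/6\rfloor\geq1$. Then $t\geq\lceil 5H/6\rceil=H-d$ and $n\geq H+t\geq 2H-d$. Choose disjoint sets of players with
\begin{gather*}
|A_1|=|A_2|=|B_1|=|B_2|=|D|=d,\\
|A_3|=|B_3|=H-4d,
\end{gather*}
which use $2H-3d$ players in all. Let $A=A_1\cup A_2\cup A_3$ and $B=B_1\cup B_2\cup B_3$, and let $X$ be the remaining players. For distinct values $\alpha,\beta,\gamma$, consider the rooms of Table~\ref{tab:rooms}.

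\begin{table}[t]
\centering
\caption{The rooms of Theorem~\ref{thm:one-lb}. Every room also contains $X$. In $Z$, the copies of $D$ are fresh, with input $\alpha$.}
\label{tab:rooms}
\small
\begin{tabular}{@{}lllc@{}}
\toprule
Room & Value or parents & Members & Omitted \\
\midrule
$R_\alpha$ & $\alpha$ & $A$ & $H-d$ \\
$R_\beta$ & $\beta$ & $B$ & $H-d$ \\
$R_\gamma$ & $\gamma$ & $A_2,A_3,D$ & $H-d$ \\
$R'_\gamma$ & $\gamma$ & $B_2,B_3,D$ & $H-d$ \\
\midrule
$U$ & $R_\alpha,R_\beta$ & $A,B_1,B_2$ & $H-3d$ \\
$U'$ & $R_\alpha,R_\beta$ & $B,A_1,A_2$ & $H-3d$ \\
$W$ & $R_\beta,R_\gamma$ & $A_2,A_3,B_3,D$ & $3d$ \\
$W'$ & $R_\alpha,R'_\gamma$ & $A_3,B_2,B_3,D$ & $3d$ \\
$Z$ & $R_\alpha,R_\beta$ & $A_3,B_2,B_3,D$ & $3d$ \\
\bottomrule
\end{tabular}
\end{table}

Every room omits at most $H-d\leq t$ players. A room of height $0$ has at least $n-t\geq H$ members, all clean. In a room of height $1$, each listed member belongs to at most one parent and is therefore clean. There are $H$ or $2H-6d\geq H$ listed members. So all rooms are viable, and Lemma~\ref{lem:rooms} applies.

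Call a correct player \emph{frozen} once it has revoked. A frozen player keeps its value forever, so by convergence all frozen players of an execution hold the same value. We apply Lemma~\ref{lem:rooms}(ii) to four pairs of rooms, each taken with its parents.

\emph{Rooms $U$ and $W$.} The $H$ players of $A_1\cup B\cup D$ are single. The players of $A_1$ enter $U$ holding $\alpha$, and those of $B_1$ enter it holding $\beta$. Both leave with $y(U)$, so some correct player is frozen at $y(U)$. The players of $B_3$ and $D$ enter $W$ holding $\beta$ and $\gamma$, so some correct player is frozen at $y(W)$. Hence $y(U)=y(W)$. This value lies in both $\{\alpha,\beta\}$ and $\{\beta,\gamma\}$, so $y(U)=\beta$.

\emph{Rooms $U'$ and $W'$.} The $H$ players of $B_1\cup A\cup D$ are single. Use $A_1,B_1$ in $U'$ and $A_3,D$ in $W'$. The same argument gives $y(U')=\alpha$.

\emph{Rooms $U$ and $Z$.} The $H$ players of $A_1\cup A_2\cup B_1\cup B_3\cup D$ are single. In $U$ the players of $A_1$ move from $\alpha$ to $\beta$ and are frozen. The players of $B_3$ enter $Z$ holding $\beta$. If $y(Z)\neq\beta$, they would be frozen at another value. Hence $y(Z)=\beta$.

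\emph{Rooms $U'$ and $Z$.} The $H$ players of $A\cup B_1\cup D$ are single. In $U'$ the players of $B_1$ move from $\beta$ to $\alpha$. In $Z$ the players of $A_3$ move from $\alpha$ to $\beta$. They are frozen at different values, a contradiction.
\end{proof}

\begin{remark}[Merging does not help]\label{rem:merge}
Suppose a decision may be any nonempty set of issued values, so that branches can be merged. The proof is unchanged. A room of height $0$ must decide a singleton, and $y(U)=y(W)$ is a nonempty subset of both $\{\alpha,\beta\}$ and $\{\beta,\gamma\}$, so it equals $\{\beta\}$.
\end{remark}

\section{Two Revocations and Larger Coalitions}\label{sec:two}

As $H$ approaches $t$, a fork can have arbitrarily many branches~\cite{ZLB}. The number of revocations stays at two.

\begin{theorem}[Two revocations]\label{thm:two}
If $H>t$, then \Mend{} solves $2$-revocable agreement.
\end{theorem}
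\begin{proof}
Let $\tau$ be a ticket of level $2$ and let $P=\pool(\tau)$. By Lemma~\ref{lem:descent}, $\tau$ contains level-$0$ certificates for three values. Take aligned quorums. Each member of $P$ is missing from at least two of them, and by (Q1) each quorum omits at most $t$ members of $P$. So $2|P|\leq3t<3H$. By Lemma~\ref{lem:safe}, all level-$2$ certificates have the same value. Hence no ticket of level $3$ exists, and Lemma~\ref{lem:converge} applies.
\end{proof}

\subsection{Coalitions that form a quorum}

When $H\leq t$, the coalition can produce certificates without any correct signature. Climbing the levels still costs it convictions.

\begin{theorem}[Every coalition size]\label{thm:many}
If $H\leq t$, then \Mend{} solves $r$-revocable agreement for $r=(m-1)^2<16(t/H)^2$.
\end{theorem}
\begin{proof}
A ticket of positive level contains two aligned quorums, and every member of its pool is missing from one of them. By (Q1) its pool has at most $2t$ members.

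We show by induction on $i\geq0$ that a ticket of level $1+i(m-1)$ has a pool of at most $2t-iH/2$ players. The case $i=0$ was just shown. Assume the claim for level $j=1+i(m-1)$. Let $\tau$ have level $j+m-1$, and let $P=\pool(\tau)$. By Lemma~\ref{lem:descent}, $\tau$ contains $m$ certificates of level $j$ with distinct values. Their aligned quorums are pairwise disjoint within $P$. So one of these quorums, $S$, satisfies
\[
|S\cap P|\leq 2t/m\leq H/2.
\]
Let $\tau'$ be the ticket that starts the certificate of $S$. Then $\pool(\tau')$ contains both $P$ and $S$, and $|S\setminus P|\geq H/2$. Hence $|P|\leq|\pool(\tau')|-H/2$, which completes the induction.

For $i=m-1$ the bound is $2t-(m-1)H/2\leq H/2$. Every pool has at least $H$ members, so no ticket of level $1+(m-1)^2$ exists. Apply Lemma~\ref{lem:converge}, and note that $m-1<4t/H$.
\end{proof}

\begin{theorem}[General lower bound]\label{thm:many-lb}
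Let $r\geq0$. If $H\geq2^{r+1}$ and $t\geq(r+1)\lceil H/2\rceil$, then no deterministic protocol solves $r$-revocable agreement.
\end{theorem}
\begin{proof}
Since $n\geq H+t$, we can choose disjoint sets $F,G_0,\dots,G_r$ with $|F|=H$ and $|G_\ell|=\lceil H/2\rceil$. Let $X$ be the remaining players. We build a complete binary tree of rooms. Each room consists of $X$ and a \emph{core} of $H$ other players, and a core at height $\ell$ contains at least $2^\ell$ members of $F$.

The root has height $r+1$ and core $F$. Given a room of height $\ell+1$, split its core into parts of sizes $\lceil H/2\rceil$ and $\lfloor H/2\rfloor$, each with at least $2^\ell$ members of $F$. This is possible because $\lfloor H/2\rfloor\geq2^r$. Complete each part to $H$ players using $G_\ell$. The two resulting sets are the cores of the parents. Give the rooms of height $0$ distinct values.

Every room omits $(r+1)\lceil H/2\rceil\leq t$ players. A core member at height $\ell$ is outside $G_0,\dots,G_{\ell-1}$, so it belongs to exactly one ancestor of each height and is clean. All rooms are therefore viable, and Lemma~\ref{lem:rooms} applies.

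The two parents of a room $R$ descend from disjoint sets of values, so one of them, $R'$, has $y(R')\neq y(R)$. Follow such parents from the root to height $0$, and take a member of $F$ in the last room. This player is a clean member of all $r+2$ rooms on the path. All of $F$ is single in the tree, so there is an execution in which this player is correct. In it the player revokes at least $r+1$ times.
\end{proof}

\section{Summary of Regimes}\label{sec:summary}

Table~\ref{tab:regimes} evaluates the thresholds in three settings. They can also be read on the branch scale of~\cite{ZLB,SNARE}. With quorum $h=n-t$, the least coalition for $a$ branches is $\Cfin(a)=\lceil(ah-n)/(a-1)\rceil$, so
\[
C<\Cfin(a)\iff(a-1)H>at.
\]
Consensus ends at $\Cfin(2)$, and consensus among the residual players ends at $\Cfin(4)$. Agreement with one revocation ends at $\Cfin(6)$.

\begin{table*}[t]
\centering
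\caption{Largest coalition for each number of revocations. Fractions are limits of $C/n$. The first and third rows are optimal. The second row is the condition for a standard consensus among $2t$ residual players.}
\label{tab:regimes}
\small
\begin{tabular}{@{}llcccc@{}}
\toprule
\textbf{Revocations} & \textbf{Condition} & $n=5f{+}1$, $t=f$ & $n=101$, $t=20$ & $n=3f{+}1$, $t=f$ & $C=t$ \\
\midrule
$0$ \cite{DLS88,Basilic} & $H>2t$ & $3/5$ & $60$ & $1/3$ & $1/3$ \\
$1$, by residual consensus \cite{ZLB,SNARE} & $H>4t/3$ & $11/15$ & $74$ & $5/9$ & $3/7$ \\
$1$ (this work) & $H>6t/5$ & $19/25$ & $76$ & $3/5$ & $5/11$ \\
$2$ (this work) & $H>t$ & $4/5$ & $80$ & $2/3$ & $1/2$ \\
\bottomrule
\end{tabular}
\end{table*}

\section{Correctness}\label{sec:correctness}

\begin{theorem}[Main]\label{thm:main}
In the model of Section~\ref{sec:model}, let $H=n-C\geq6$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
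\item If $H>2t$, then $r^\star=0$.
\item If $6t/5<H\leq2t$, then $r^\star=1$.
\item If $t<H\leq6t/5$, then $r^\star=2$.
\item If $H\leq t$, then
\[
\min\left(\left\lfloor\frac{t}{\lceil H/2\rceil}\right\rfloor,\lfloor\log_2H\rfloor\right)\leq r^\star<\frac{16t^2}{H^2}.
\]
\end{enumerate}
\Mend{} attains all the upper bounds.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:zero}, \ref{thm:one}, \ref{thm:two} and~\ref{thm:many}. The lower bound in~(ii) is Theorem~\ref{thm:many-lb} with $r=0$, since $H\leq2t$ means $\lceil H/2\rceil\leq t$. The lower bound in~(iii) is Theorem~\ref{thm:one-lb}. For~(iv), apply Theorem~\ref{thm:many-lb} with $r+1$ equal to the minimum.
\end{proof}

\begin{corollary}[Byzantine coalitions]
Let $C=t$ and $n-t\geq6$. Then $r^\star=0$ for $t<n/3$, $r^\star=1$ for $n/3\leq t<5n/11$, and $r^\star=2$ for $5n/11\leq t<n/2$.
\end{corollary}

\section{Impact on Prior Work}\label{sec:impact}

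\paragraph{\Snare{}~\cite{SNARE} and ZLB~\cite{ZLB}.}
\Snare{} observes that more branches convict more players, so a coalition that wants to break the residual consensus should create only two. The pool bound in Theorem~\ref{thm:two} is a covering count of the same kind. Lemma~\ref{lem:third} adds that the extra convictions occur even when the third branch stays hidden. Restricting the residual consensus to the smaller of two certified values makes a two-branch fork useless against it. For the purpose of choosing the surviving branch, the limits $11/15$ and $5/9$ thus become $19/25$ and $3/5$.

\paragraph{Recovery of logs~\cite{LR25,Orcaella}.}
Our bound $3/5$ exceeds the threshold $5/9$ of~\cite{LR25}, which is tight for logs, and it needs no delay bound before GST. The two results concern different tasks. We count changes to one decision, and we bound neither the number of rollbacks of a whole log nor their depth in time. The restart of~\cite{Orcaella} also solves a different task, since it decides on the set of evicted replicas. Players in \Mend{} never need to agree on that set.

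\paragraph{Basilic~\cite{Basilic}.}
Basilic's eventual consensus operates for $H>t$. For a single decision with external validity, Theorem~\ref{thm:two} shows that two changes per player are enough throughout this range. Theorem~\ref{thm:many} shows that the number stays bounded beyond it, as long as a constant fraction of the players is correct.

\section{Discussion}\label{sec:discussion}

\paragraph{The role of validity.}
Theorem~\ref{thm:one-lb} needs three values and no default outcome. With two possible values, players can decide their inputs, relay the values they see, and switch to the smaller one. If a fork may be voided by deciding a default, they can switch to the default on seeing two values. Either rule uses one revocation for any coalition. The thresholds arise when some branch, or some merge of branches, must survive.

\paragraph{Rewards.}
\Snare{} aims to prevent forks by rational players, whereas we bound the repair when a fork does occur. Anything determined by the surviving value is agreed along with it. We do not elect a winner among candidates who appear after the fork, and we make no claim about incentives.

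\paragraph{Cost.}
For $H>t$, a correct first leader in a synchronous network produces a certificate in six round trips. View $e$ may need $3e(e+1)$ of them. We have optimized neither latency nor message size.

\paragraph{Open questions.}
We do not know the exact threshold for two revocations. They suffice for $t<H$, and they do not suffice for $t\geq3\lceil H/2\rceil$ when $H\geq8$. We also do not know whether $r^\star$ grows linearly in $t/H$, quadratically, or at a rate in between.

\section{Conclusion}\label{sec:conclusion}

We measured the cost of resolving a fork by the number of times a correct player takes back a single decision. In the $5f{+}1$ model with $f\geq5$ Byzantine players, the optimum for deterministic protocols is zero up to ${\approx}60\%$, one up to ${\approx}76\%$, and two up to ${\approx}80\%$. One revocation reaches past the limit of residual consensus because a resolution can fail only if a third branch exists, and a third branch makes the other two convict more players.

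\end{document}
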